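# SMC²: a quadratic lower bound and the trade-off between parameter and state particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMC² approximates the parameter posteriors of a state-space model by attaching a particle filter of size $N_x$ to each of $N_\theta$ parameter values. Chopin, Jacob and Papaspiliopoulos (2013) showed, for an idealised move step, that $N_x$ of order $T$ and a cost $O(N_\theta T^2)$ suffice for $T$ observations. We study how far these requirements can be lowered, for strongly mixing models and independent bootstrap filters with non-degenerate weights.

First, keeping $M$ effectively distinct parameter values in the bulk of the posterior throughout the last tenth of the run costs at least a constant times $MT^2$, once $M$ exceeds a constant. This holds for adaptive tuning and arbitrary moves, provided that each move is charged for rerunning the filters.

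Second, $N_x$ need not grow with $T$. Let $r=T/N_x$. For a regular posterior in dimension $d$, a run started from a well-weighted sample at time $N_x$ succeeds with $N_\theta$ of order $Mr^{\max(1,d/2)}$, up to logarithms if $d=2$. For large $r$ this order is necessary for non-adaptive runs that track the evidence and use a moderate number of particle Metropolis–Hastings steps, with proposals at the posterior scale or wider. By contrast, non-adaptive tempered SMC² needs a number of filter runs exponential in $r$ to estimate the evidence.

## 1. Introduction

### 1.1 Objectives

Take a state-space model with parameter $\theta\in\Theta\subset\mathbb R^d$, positive prior density $p(\theta)$, initial law $\mu_\theta$, transition density $f_\theta(x_{t+1}|x_t)$ and observation density $g_\theta(y_t|x_t)$. The SMC² algorithm of Chopin, Jacob and Papaspiliopoulos (2013), henceforth CJP, estimates
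$$\pi_t(\theta)=p(\theta|y_{1:t})\qquad\text{and}\qquad p(y_{1:t}),\qquad t=1,\dots,T.$$
Proposition 2 of CJP leads to a prescription: increase $N_x$ linearly in time, and rejuvenate the particles at geometrically spaced times. The resulting cost is $O(N_\theta T^2)$.

The algorithm leaves much freedom, however. One may resample without moving, change $N_x$, or use a better move. We ask whether any of these choices makes the cost subquadratic, and how many $\theta$-particles are needed when $N_x$ is far below $T$.

### 1.2 State of the art

The rule $N_x\propto T$ comes from the variance of the likelihood estimate (Andrieu et al., 2010; Cérou et al., 2011; Bérard et al., 2014). Doucet et al. (2015) and Sherlock et al. (2015) refine it for particle marginal Metropolis–Hastings (PMMH). Chopin et al. (2015) and Botha et al. (2023) calibrate $N_x$ within SMC². Jacob (2015) discusses the quadratic cost as a limitation of the method. The nested filter of Crisan and Míguez (2018) has linear cost, but it perturbs the parameter and converges more slowly. We know of no lower bound that holds over the tunings of SMC².

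The closest lower bounds are asymptotic in the number of particles. Le Fay et al. (2026, Proposition 3.1) use a central limit theorem to bound the cost of estimating a normalising constant by waste-free SMC, for particular kernels with a given spectral gap. Chopin (2004, Theorem 4) treats a static parameter resampled at every step without moves, and states an asymptotic variance of order $t^{1+d/2}$ times the posterior variance. We return to this rate in Section 3.3.

Our arguments borrow two ideas. Resampling whole filters makes them act as one larger filter, as in the island model of Vergé et al. (2015). Resampling also makes lineages coalesce, as in population genetics; see Jacob et al. (2015) and Koskela et al. (2020).

### 1.3 Proposed bounds

All our results concern finite particle systems, bootstrap filters and the mixing assumptions of CJP. The lower bounds also require non-degenerate filter weights, and they hold for each such model.

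Proposition 1 shows that the quadratic cost is not caused by PMMH. Between two moves, noise in the filters reduces the effective number of distinct $\theta$-values to $M$ within $O(N_\theta N_x/M)$ steps. A late move that reruns the filters costs order $TN_\theta N_x$. Both particle numbers cancel, and the total is $MT^2$, however good the move is.

Propositions 2 and 3 assume in addition that the posterior concentrates at the usual rate. They describe the trade-off between $N_\theta$ and $N_x$ through
$$\Phi_d(r)=\begin{cases}r,&d=1,\\ r\log r,&d=2,\\ r^{d/2},&d\ge3,\end{cases}\qquad r=T/N_x .$$
For large $r$, order $M\Phi_d(r)$ parameter particles are necessary in the class of non-adaptive PMMH schedules defined in Section 3.2, if the evidence is also to be estimated. Given a well-weighted sample at time $N_x$, this order is sufficient, apart from further logarithms when $d=2$.

Proposition 4 shows that the tempered algorithm discussed in Section 5.2 of CJP has no such polynomial trade-off for the evidence.

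### 1.4 Plan, notations

Section 2 recalls the algorithm and gives the assumptions. Section 3 states the bounds, and Section 4 treats tempering and what remains open. Proofs are in the appendices.

We write $s{:}t$ for $\{s,\dots,t\}$ and set $T_0=\lceil 9T/10\rceil$. The symbols $\mathbb P$ and $\mathbb E$ refer to the algorithm, with the data fixed, while $\mathbb P_Y$ and $\mathbb E_Y$ refer to the data. Positive constants $c$ and $C$ may change from line to line. They never depend on $T$, $N_x$, $N_\theta$ or $M$.

## 2. Preliminaries

### 2.1 The SMC² algorithm

The bootstrap filter draws $x_t^{1:N_x}$ independently from $\zeta_{t-1}$, where $\zeta_0=\mu_\theta$ and
$$\zeta_t=\frac{\sum_j g_\theta(y_t|x_t^j)f_\theta(\cdot|x_t^j)}{\sum_j g_\theta(y_t|x_t^j)} .$$
Put $\hat g_t=N_x^{-1}\sum_j g_\theta(y_t|x_t^j)$ and $W_t=\hat g_1\cdots\hat g_t/p(y_{1:t}|\theta)$, so that $\mathbb EW_t=1$. The extended target $\bar\pi_t$ is obtained by drawing $\theta$ from $\pi_t$, running the filter to time $t$, and multiplying the joint law by $W_t$.

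SMC² carries $N_\theta$ values $\theta^m$, each with a filter and a weight $\omega^m$. It normally starts from the prior, with $\omega^m=1/N_\theta$, and uses three operations.

---

**Reweighting at time $t$.** Advance the filters independently, and multiply $\omega^m$ by $\hat g^m_t/p(y_t|y_{1:t-1})$.

**Resampling.** Draw $N_\theta$ offspring, with expected counts proportional to the weights. Each inherits its parent's parameter and filter, and receives the average weight.

**PMMH step at time $t$.** For each particle, propose $\tilde\theta\sim q(\theta,\cdot)$ and run a new filter to time $t$. Accept both with probability
$$1\wedge\frac{\pi_t(\tilde\theta)\,\tilde W_t\,q(\tilde\theta,\theta)}{\pi_t(\theta)\,W_t\,q(\theta,\tilde\theta)} .$$

---

The divisor $p(y_t|y_{1:t-1})$ is common to all particles and serves only the analysis. Let $\Gamma_t=\sum_m\omega^m\delta_{\theta^m}$, taken just after the reweighting at time $t$. Then $\Gamma_t(1)$ is the ratio of the estimated evidence to the true evidence, and $\hat\pi_t=\Gamma_t/\Gamma_t(1)$ estimates $\pi_t$. A system is *properly weighted* at time $t$ if its weighted empirical measure, filters included, has expectation $\bar\pi_t$.

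### 2.2 Effective number of distinct particles

Resampling resets the usual effective sample size to $N_\theta$ without adding information. We therefore merge duplicates, and use
$$D_t=\Big(\sum_\theta\hat\pi_t(\{\theta\})^2\Big)^{-1}\le N_\theta .$$
This quantity bounds the Monte Carlo error from below:
$$\sup_{|\varphi|\le1}\mathbb E\{\hat\pi_t(\varphi)-\pi_t(\varphi)\}^2\ \ge\ \mathbb E(1/D_t).$$
To see this, give $\varphi$ independent random signs on the cells of a grid. Averaging over the signs gives the expected sum of the squared cell errors. Now refine the grid and apply Fatou's lemma.

### 2.3 Assumptions

**(H1)** For all arguments, $f_\theta(x|x')\le\beta f_\theta(x|x'')$ and $0<g_\theta(y|x)\le\delta g_\theta(y|x')$.

**(H2)** The prior density is bounded above and away from zero. There are an interior point $\theta_0$, a function $k$ with $k_-|\theta-\theta_0|^2\le k(\theta)\le k_+|\theta-\theta_0|^2$, where $k_->0$, and functions of the data $\Lambda_t\ge1$ such that
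$$\Lambda_t^{-1}t^{d/2}e^{-5tk(\theta)/4}\le\pi_t(\theta)\le\Lambda_t\,t^{d/2}e^{-3tk(\theta)/4},\qquad t\ge1,\ \theta\in\Theta .$$
Moreover, $\sup_{j\ge1}\mathbb E_Y\max_{j\le t\le2j}\Lambda_t^\alpha<\infty$ for some $\alpha>0$.

**(H3)** There is $v>0$ such that, for all $\theta,x',y$ and $x\sim f_\theta(\cdot|x')$,
$$\operatorname{Var}g_\theta(y|x)\ge v\,\{\mathbb E\,g_\theta(y|x)\}^2 .$$

Assumption (H1) is (H1a)–(H1b) of CJP. Assumption (H2) takes the place of their asymptotic conditions (H2a)–(H2d), and is discussed in Appendix E. Assumption (H3) excludes exact filters, for which SMC² reduces to an algorithm of linear cost.

Under (H2) we use the sets $B_\rho=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\rho T^{-1/2}\}$.

## 3. Complexity of SMC²

### 3.1 Computational cost

We first allow a wide class of algorithms. An *adaptive variant* starts from any particle system. After each reweighting it chooses one of the following options. The choice may depend on the whole data set and on everything simulated so far.

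---

**(a)** Do nothing.

**(b)** Resample, by the multinomial, residual or stratified scheme.

**(c)** Rejuvenate: replace the system by any other, with arbitrary parameters, weights, filter states and sizes $N_\theta$, $N_x$.

---

A reweighting costs $N_\theta N_x$. A rejuvenation at time $t$ costs $tN_\theta N_x$, computed with the new sizes. This is the price of running the new filters once, as in CJP. Everything else is free.

Option (c) includes resampling followed by PMMH with fitted proposals, the exchange step of CJP, and particle Gibbs with backward sampling. It also includes an oracle that returns independent draws from $\bar\pi_t$.

For $B\subset\Theta$, define the event
$$\mathcal G_M(B)=\{D_t\ge M\text{ and }\hat\pi_t(B)\ge1/2\text{ for all }t\in T_0{:}T\}.$$

**Proposition 1.** *Assume (H1) and (H3). Let $B$ satisfy $\pi_t(\theta)\le K\pi_t(\theta')$ for all $\theta,\theta'\in B$ and $t\in T_0{:}T$. There are $M_0$ and $C$, depending only on $\beta,\delta,v,K$, such that for every adaptive variant, every $M\ge M_0$ and every budget $Q$,*
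$$\mathbb P\big(\mathcal G_M(B),\ \text{cost}\le Q\big)\le\frac{CQ}{MT^2}.$$

The proof is in Appendix B. The data may be any sequence. Under (H2), for each $\varepsilon>0$ there are $\rho$ and $K$, independent of $T$, with the following property. With $\mathbb P_Y$-probability at least $1-\varepsilon$, the set $B_\rho$ meets the hypothesis and $\pi_t(B_\rho)\ge3/4$ for all $t\in T_0{:}T$.

For such data, suppose that $\hat\pi_t$ is within $u\le\min(1/4,1/M_0)$ of $\pi_t$ on every box, for all $t\in T_0{:}T$. Then no atom exceeds $u$, so $\mathcal G_{1/u}(B_\rho)$ occurs. Hence an adaptive variant of cost $o(T^2)$ keeps even this fixed accuracy only with vanishing probability.

### 3.2 Number of $\theta$-particles: lower bound

We now fix $N_x$ and ask for diversity at the final time only. A *scheduled variant* has a properly weighted system with equal weights at some fixed time $t_1\in0{:}N_x$, and $\Gamma_{t_1}$ denotes that system. The usual initialisation corresponds to $t_1=0$.

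After $t_1$, both sizes are constant. At prescribed times the system is resampled, by any unbiased scheme, and then undergoes a prescribed number of PMMH steps, possibly zero. The schedule and the proposals may depend on the whole data set, but not on the particles. For a fixed constant $R$ we require that

- proposals used at time $t$ satisfy $q(\theta,\tilde\theta)\le Rt^{d/2}$;
- at most $Rj^R$ PMMH steps occur at times in $[jN_x,(j+1)N_x)$, for each $j\ge1$.

The first condition allows independent and random walk proposals at the scale of the posterior.

**Proposition 2.** *Assume (H1)–(H3), and fix $R$ and $\varepsilon>0$. There are $c$ and $r_0$ such that, whenever $r=T/N_x\ge r_0$, the following holds with $\mathbb P_Y$-probability at least $1-\varepsilon$. If $M\ge1$ and a scheduled variant satisfies*
$$\min_{t\in t_1:T}\mathbb P\{1/2\le\Gamma_t(1)\le2\}\ge0.9\qquad\text{and}\qquad\mathbb P(D_T\ge M)\ge0.9,\tag{1}$$
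*then $N_\theta\ge c\,M\,\Phi_d(r)$.*

The proof is in Appendix C. Once $s$ is a large multiple of $N_x$, PMMH moves almost no mass. At time $s$, only about $N_\theta(s/T)^{d/2}$ particles lie in the region where $\pi_T$ will concentrate. Each of them receives noise of variance of order $1/N_x$ per step. Their accumulated loss of diversity is
$$\frac1{N_\theta N_x}\sum_{s=N_x}^T(T/s)^{d/2}\ \asymp\ \frac{\Phi_d(r)}{N_\theta}.$$

### 3.3 Number of $\theta$-particles: upper bound

The *plain variant* starts at time $N_x$ from a properly weighted system of independent, identically distributed weighted particles, such that
$$N_\theta\,\mathbb E\sum_m(\omega^m)^2\varphi(\theta^m)\le\kappa\,\pi_{N_x}(\varphi)\qquad\text{for all }\varphi\ge0.\tag{2}$$
It resamples multinomially at times $N_x,2N_x,\dots$, and never moves the particles.

The idealised move of CJP, which returns independent draws from $\bar\pi_{N_x}$, gives $\kappa=1$. Importance sampling also suffices. Draw $\theta^m$ from a density $q_0\ge\pi_{N_x}/\kappa_0$, and run the filters to time $N_x$. By Lemma 1 below, (2) holds with $\kappa=\kappa_0e^{\beta^2\delta^2}$, and the whole run costs $N_\theta N_xT$.

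Under (H2), $\kappa_0$ is bounded in probability if $q_0$ is a Gaussian restricted to $\Theta$, with covariance $(k_-N_x)^{-1}I$ and centre within $O(N_x^{-1/2})$ of $\theta_0$. We do not count the cost of finding that centre. For bounded $N_x$, one may take $q_0$ to be the prior.

Let $\Psi_d=\Phi_d$ for $d\ne2$, and let $\Psi_2(r)=r(\log r)^{3+4/\alpha}$.

**Proposition 3.** *Assume (H1) and (H2), and fix $\varepsilon>0$. There are $C$ and $\rho$ such that, whenever $r=T/N_x\ge2$, the following holds with $\mathbb P_Y$-probability at least $1-\varepsilon$. For the plain variant, with $\eta=\{\kappa\Psi_d(r)/N_\theta\}^{1/2}$,*

*(a) $\mathbb P\{|\Gamma_t(\varphi)-\pi_t(\varphi)|>u\}\le C\eta/u$ for all $t\in N_x{:}T$, $|\varphi|\le1$ and $u>0$;*

*(b) $\mathbb P\{\mathcal G_M(B_\rho)\}\ge1-\varepsilon-C\eta\sqrt M$ for all $M\ge1$.*

The proof is in Appendix D. Thus $N_\theta=C\kappa M\Psi_d(r)$ ensures (1), and gives errors of order $M^{-1/2}$ for posterior expectations and for the relative evidence. For large $r$ and bounded $\kappa$, Propositions 2 and 3 give the following orders for the best scheduled variant satisfying (1).

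| | $N_\theta$ | $N_\theta N_xT$ |
|---|---|---|
| $d=1$ | $Mr$ | $MT^2$ |
| $d=2$ | between $Mr\log r$ and $Mr(\log r)^{3+4/\alpha}$ | $MT^2$ times the same logarithms |
| $d\ge3$ | $Mr^{d/2}$ | $MT^2r^{d/2-1}$ |

Taking $N_x=\lfloor T/2\rfloor$ in part (b) shows that the order in Proposition 1 is attained in every dimension. For a scalar parameter it is attained by every $N_x\le T/2$. From dimension two onwards, a sublinear $N_x$ has a cost of strictly larger order within the scheduled class.

With $N_x=1$, the plain variant is the self-organizing filter of Kitagawa (1998) with a static parameter. For $d=1$ and at a given horizon, it therefore has the same order of complexity as SMC². The number of particles it needs is smaller than the order $T^{1+d/2}$ suggested by Theorem 4 of Chopin (2004). The resampling at time $s$ contributes about $(T/s)^{d/2}$ to the relative variance, not $T^{d/2}$, so we read that rate as an upper bound.

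## 4. Extensions

### 4.1 SMC² for tempering

CJP also discuss tempering the estimated likelihood of the full data set (see Duan and Fulop, 2015). They note that their complexity result does not easily extend to it. For small $N_x$ the two algorithms behave very differently.

**Proposition 4.** *Assume (H1) and (H3). Suppose that an algorithm runs at most $N_f\ge1$ filters of size $N_x$ over $y_{1:T}$, each with fresh randomness, at parameter values that may be chosen adaptively. Suppose that it returns a properly weighted system for $\bar\pi_T$ whose particles are among these runs. Then*
$$\mathbb P\{\Gamma_T(1)\ge1/2\}\le CN_fe^{-cT/N_x}.$$

The proof, in Appendix E, is in the spirit of Chatterjee and Diaconis (2018). The proposition covers tempered SMC² with PMMH moves and non-adaptive temperatures and proposals. That algorithm needs exponentially many filters in $r$, whereas the plain variant needs polynomially many. The gain comes from resampling the filters while they are still running.

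### 4.2 Open cases

A logarithmic gap remains when $d=2$. Proposition 2 does not cover proposals fitted to the particles, although Proposition 1 does. Proposition 1 does not cover systematic resampling outside a rejuvenation, filters that share random numbers, or moves charged for only some particles or part of the data. It suggests that the last two are where to look for a subquadratic version of SMC².

## Appendix A: Common tools

In the appendices, $N=N_\theta$, $n=N_x$ and $L=\beta\delta$.

### A.1 A martingale

We combine the standard look-ahead martingale of a particle filter (Del Moral, 2004) with a division by $\pi_t(\theta)$. The division removes the selection due to the exact likelihood.

Fix a horizon $H$, equal to $T$ unless stated otherwise, and let $b_t(x)=p(y_{t:H}|x_t=x,\theta)$. For a filter at time $t$, set
$$h_t=\frac{\zeta_t(b_{t+1})}{p(y_{t+1:H}|y_{1:t},\theta)}\ \ (t<H),\qquad h_H=1,\qquad U_t=\frac{n^{-1}\sum_jb_t(x_t^j)}{\zeta_{t-1}(b_t)} .$$
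At any stage of iteration $t$, call $\xi^m=\omega^mh_t^m/\pi_t(\theta^m)$ the *mass* of particle $m$, and put $\nu=\sum_m\xi^m\delta_{\theta^m}$. Let $\nu_t$ be this measure just after reweighting.

**Lemma 1.** *Assume (H1).*

*(i) We have $\beta^{-1}\le h_t\le\beta$ and $U_t\le L$. Given the past, $U_t$ has mean $1$ and variance at most $L^2/n$. Reweighting multiplies $\xi^m$ by $U_t^m$, and $W_th_t=U_1\cdots U_t$.*

*(ii) Under (H3), there are $v_*>0$, depending only on $\beta,\delta,v$, and sets $A_2,\dots,A_H$, depending only on the model and the data, with the following properties. For $2\le t<H$, $A_t\cup A_{t+1}=\Theta$. For $\theta\in A_t$, the conditional variance of $U_t$ is at least $v_*/n$.*

*(iii) Under (H3), $\mathbb E\,W_t^{1/2}\le Ce^{-ct/n}$, uniformly in $\theta$.*

*Proof.* (i) For $t<H$, the function $fb_{t+1}(x)=\int f_\theta(x'|x)b_{t+1}(x')\,dx'$ varies by a factor of at most $\beta$. For $t\ge1$, the numerator and the denominator of $h_t$ are both averages of this function, and $h_0=1$. Also $b_t=g_\theta(y_t|\cdot)\,fb_{t+1}$ varies by a factor of at most $L$, as does $b_H$. This gives the bounds.

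Next, $\hat g_t\,\zeta_t(b_{t+1})=n^{-1}\sum_jb_t(x_t^j)$. Hence
$$\frac{\hat g_t\,h_t}{p(y_t|y_{1:t-1},\theta)}=h_{t-1}U_t ,$$
which also holds for $t=H$. The last two claims follow from this identity and Bayes' formula.

(ii) Fix a state $x_0$, and let $\zeta^\circ=f_\theta(\cdot|x_0)$. Let $A_t$ be the set of $\theta$ for which the coefficient of variation of $b_t$ under $\zeta^\circ$ is at least $v_0=\sqrt v/(4L)$. For $t\ge2$ we have $\beta^{-1}\zeta^\circ\le\zeta_{t-1}\le\beta\zeta^\circ$. Squared coefficients of variation under these two laws therefore differ by a factor of at most $\beta^3$, and we may take $v_*=v_0^2/\beta^3$.

Suppose $\theta\notin A_{t+1}$. Rescale $g=g_\theta(y_t|\cdot)$ and $b_{t+1}$ to have mean $1$ under $\zeta^\circ$. Then $g\le\delta$, so $\sqrt v\le\delta$, and
$$|fb_{t+1}-1|\le\beta\,\zeta^\circ(|b_{t+1}-1|)\le\sqrt v/(4\delta)\le1/4 .$$
Thus $|b_t-g|\le\sqrt v/4$. Under $\zeta^\circ$, $b_t$ has standard deviation at least $3\sqrt v/4$ and mean at most $5/4$. Hence $\theta\in A_t$.

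(iii) Take $H=t$. For $0\le u\le L$ we have $\sqrt u\le(1+u)/2-(u-1)^2/(8L)$. The conditional mean of $U_s^{1/2}$ is therefore at most $1$, and at most $1-v_*/(8Ln)$ when $\theta\in A_s$. The latter holds for at least $(t-2)/2$ indices $s$. ∎

By (i), reweighting and resampling both preserve the conditional mean of each atom of $\nu$. If the system is properly weighted, $\mathbb E\nu$ is Lebesgue measure on $\Theta$. A product of at most $n$ consecutive factors $U_t$ has conditional second moment at most $e^{L^2}$.

### A.2 Regular data

Assume (H2) and $r\ge2$. Let $I=\lfloor\log_2r\rfloor$. For $i\in0{:}I$, *epoch $i$* is the set of $t\le T$ with $2^in\le t<2^{i+1}n$. Put $w_i=1+\min(i,I-i)$ and $\gamma=2/\alpha$.

Since $\sum_iw_i^{-2}\le4$, Markov's inequality gives a constant $C=C(\varepsilon)$ such that, with $\mathbb P_Y$-probability at least $1-\varepsilon/2$,
$$\Lambda_t\le Cw_i^\gamma\qquad\text{for all }i\text{ and all }t\text{ in epoch }i.\tag{3}$$
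In particular $\Lambda_t\le C$ on $T_0{:}T$, which lies in the last two epochs.

## Appendix B: Proof of Proposition 1

Let $\mathcal F_t$ contain the history up to the reweighting at time $t$, together with the option then chosen. Call $t$ *good* if $D_t\ge M$ and $\hat\pi_t(B)\ge1/2$.

Let $\sigma\ge T_0$ be a stopping time. We condition on $\mathcal F_\sigma$ and suppose that $\sigma$ is good. The current sizes $N,n$ then satisfy $N\ge M$. Let $\sigma'$ be the first $t\ge\sigma$ such that $t$ is not good, option (c) is chosen, or $t=T$. The main step is to prove that
$$\mathbb E(\sigma'-\sigma+1)\le CNn/M.\tag{4}$$

Let $X_t$ be the restriction of $\nu_t/\nu_\sigma(B)$ to $B$. For $t\in\sigma{:}\sigma'$, we regard it as a vector indexed by the distinct values present at time $\sigma$, with Euclidean norm $\|\cdot\|$. Let $\tau$ be the minimum of $\sigma'$ and the first time at which $X_t(B)\notin[1/2,2]$.

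**One iteration.** Let $\sigma\le t<\tau$, and put $a=16L^2\beta^4K^2/M$. For $\theta\in B$,
$$X_t(\{\theta\})\le\beta^2K\,X_t(B)\,\frac{\hat\pi_t(\{\theta\})}{\hat\pi_t(B)}\le4\beta^2K\,\hat\pi_t(\{\theta\}).$$
Hence $\|X_t\|^2\le a/L^2$.

Given $\mathcal F_t$, the vector $X_{t+1}$ has mean $X_t$. It is a sum of $N$ independent non-negative vectors $V_m$, one per particle, each with at most one non-zero coordinate. Moreover $\|V_m\|\le\ell_m$, where the $\ell_m$ are $\mathcal F_t$-measurable and $\sum_m\ell_m^2\le a$:

- under option (a), take $\ell_m=L\xi^m1_B(\theta^m)/\nu_\sigma(B)$;
- under option (b), every offspring has weight $\Gamma_t(1)/N\le2\Gamma_t(B)/N$, so take $\ell_m=4L\beta^2K/N$.

With expectations conditional on $\mathcal F_t$, let $Z_m=V_m-\mathbb EV_m$ and $q_t=\sum_m\mathbb E\|Z_m\|^2\le a$. Let $\Delta_t=\|X_{t+1}\|^2-\|X_t\|^2$. Then, for every set $A$,
$$\operatorname{Var}X_{t+1}(A)\le q_t,\tag{5}$$
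$$q_t\ge\frac{v_*}{Nn}X_t(A_{t+1})^2,\tag{6}$$
$$\mathbb E\Delta_t=q_t,\qquad\mathbb E\Delta_t^2\le22\,a\,q_t.\tag{7}$$

For (5), note that $V_m(A)^2=\|V_m1_A\|^2$ and $\{\mathbb EV_m(A)\}^2\ge\|\mathbb EV_m1_A\|^2$. Thus $\operatorname{Var}V_m(A)\le\mathbb E\|Z_m\|^2$.

For (6), condition also on the outcome of the resampling, if there is one. By Lemma 1(ii), $q_t$ is at least $v_*/n$ times the expected sum of the squared normalised masses of the particles in $B\cap A_{t+1}$. There are at most $N$ such particles, and their expected total is $X_t(A_{t+1})$. Apply the Cauchy–Schwarz and Jensen inequalities.

For (7), write $\Delta_t=2\langle X_t,Z\rangle+\|Z\|^2$ with $Z=\sum_mZ_m$. We have $\mathbb E\langle X_t,Z\rangle^2\le aq_t$ and
$$\mathbb E\|Z\|^4\le\sum_m\mathbb E\|Z_m\|^4+3q_t^2\le7aq_t .$$

**Time to leave.** Let $\mathcal V=\mathbb E\sum_{\sigma\le t<\tau}q_t$. If $\tau=\sigma$, then $\mathcal V=0$. Otherwise, optional stopping and (7) give
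$$\mathcal V\le\mathbb E\|X_\tau\|^2\le a+\mathbb E\max_{\sigma\le t<\tau}|\Delta_t|\le a+(22a\mathcal V)^{1/2}.$$
So $\mathcal V\le24a$ in both cases. By (5), $\mathbb E\{X_\tau(B)-1\}^2\le\mathcal V$. Therefore
$$\mathbb P(\tau<\sigma')\le96a\le1/2\tag{8}$$
when $M\ge M_0$, for a suitable $M_0$.

If $\sigma\le t$ and $t+1<\tau$, then $A_{t+1}\cup A_{t+2}=\Theta$ gives
$$\tfrac12\le X_t(A_{t+1})+X_{t+1}(A_{t+2})+|X_{t+1}(A_{t+2})-X_t(A_{t+2})| .$$
Square this inequality and take expectations on $\{t+1<\tau\}$. Bound the first two terms by (6). For the third, enlarge the event to $\{t<\tau\}$ and use (5). Summing over $t$ gives
$$\mathbb E(\tau-\sigma)\le1+12\,(2Nn/v_*+1)\,\mathcal V\le CNn/M,$$
where we used $N\ge M$.

If $\tau<\sigma'$, then $\tau$ is good and the sizes are unchanged, so we may restart the argument from $\tau$. By (8), the expected number of rounds is at most $2$. This proves (4).

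**Counting the cost.** Let $\sigma_1=T_0$. Let $\sigma_2<\sigma_3<\dots$ be the times $t\in(T_0+1){:}T$ such that option (c) was chosen at $t-1$. Write $N_j,n_j$ for the sizes at $\sigma_j$. Let $\chi_j$ indicate that $\sigma_j$ exists and is good, and that the cost up to its reweighting is at most $Q$.

The sizes in force at $T_0$ were installed at some time $s<T_0$, possibly $s=0$, at cost $sN_1n_1$. They were then used for $T_0-s$ reweightings. Each later rejuvenation costs at least $T_0N_jn_j$. Hence $\sum_j\chi_jN_jn_j\le Q/T_0$.

On the event in the proposition, the intervals $\sigma_j{:}\sigma_j'$ with $\chi_j=1$ cover $T_0{:}T$, which has at least $T/10$ points. By (4),
$$\frac T{10}\,\mathbb P\big(\mathcal G_M(B),\ \text{cost}\le Q\big)\le\mathbb E\sum_j\chi_j(\sigma_j'-\sigma_j+1)\le\frac{CQ}{MT_0}.\qquad∎$$

## Appendix C: Proof of Proposition 2

Assume (3), and choose $\rho$ so that $B=B_\rho$ has $\pi_T(B^c)\le0.01$. The schedule does not depend on the particles, and PMMH leaves $\bar\pi_t$ invariant. The system is therefore properly weighted after every operation from $t_1$ onwards.

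Set $Y(\theta)=\pi_T(\theta)1_B(\theta)\nu(\{\theta\})$. Let $Y_s$ be its value at the end of iteration $s<T$, and let $Y_T$ be its value after the last reweighting. Then
$$Y_T(\theta)=1_B(\theta)\Gamma_T(\{\theta\}),\qquad\mathbb E\sum_\theta Y_s(\theta)\le1 .$$

**Late moves carry little mass.** Consider a PMMH step at time $t\ge n$. An accepted move of a particle of weight $\omega$ changes $Y$, in $\ell^1$ norm, by at most
$$\beta\omega\Big\{\frac{\pi_T(\theta)}{\pi_t(\theta)}+\frac{\pi_T(\tilde\theta)}{\pi_t(\tilde\theta)}\Big\}.$$
By proper weighting and symmetry, the expected total change is at most
$$2\beta\iint\frac{\pi_T(\theta)}{\pi_t(\theta)}\,\mathbb E\min\big\{\pi_t(\theta)q(\theta,\tilde\theta)W_t,\ \pi_t(\tilde\theta)q(\tilde\theta,\theta)\tilde W_t\big\}\,d\tilde\theta\,d\theta ,$$
where $W_t$ and $\tilde W_t$ come from independent filters at $\theta$ and $\tilde\theta$.

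Bound the minimum by the geometric mean. Then use Lemma 1(iii), the bound $q(\tilde\theta,\theta)\le Rt^{d/2}$, and $\int\{q(\theta,\tilde\theta)\pi_t(\tilde\theta)\}^{1/2}d\tilde\theta\le1$. By (H2) and (3), the expected change is at most
$$Ce^{-ct/n}\int\pi_T\,\Big(\frac{t^{d/2}}{\pi_t}\Big)^{1/2}\le Ce^{-ct/n}\Lambda_T\Lambda_t^{1/2}\int T^{d/2}e^{-Tk/8}\le C(t/n)^{\gamma}e^{-ct/n}.$$
Let $J$ be the sum of the $\ell^1$ changes caused by PMMH steps from time $t_0=j_0n$ onwards. Fix the integer $j_0$ so large that
$$\mathbb EJ\le C\sum_{j\ge j_0}j^{R+\gamma}e^{-cj}\le0.01,$$
and take $r_0=4j_0$.

**Small atoms carry mass at all times.** Put $a=4/M$. The event $\mathcal E=\{1/2\le\Gamma_T(1)\le2,\ D_T\ge M\}$ has probability at least $0.8$. On $\mathcal E$, the atoms of $\Gamma_T$ larger than $a$ have total weight at most $\Gamma_T(1)^2/(Ma)\le\Gamma_T(1)/2$. Hence
$$\sum_\theta\min\{\Gamma_T(\{\theta\}),a\}\ge1/4\qquad\text{on }\mathcal E .$$

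For $s\in t_0{:}(T-1)$, let $s^-$ be the last time in $t_1{:}s$ that is a resampling time or equals $t_1$. Define
$$G_s=\{\Gamma_{s^-}(1)\ge1/2\},\qquad e_s=\mathbb E\Big[1_{G_s}\sum_{\theta\in A_{s+1}}\min\{Y_T(\theta),a\}\Big].$$
For $s\le T-2$ we have $\mathbb P(\mathcal E\cap G_s\cap G_{s+1})\ge0.6$ and $A_{s+1}\cup A_{s+2}=\Theta$. Also $\mathbb E\Gamma_T(B^c)\le0.01$. It follows that $e_s+e_{s+1}\ge0.14$.

The function $\min(\cdot,a)$ is concave and 1-Lipschitz. By Jensen's inequality, replacing $Y_T$ by $Y_s$ in $e_s$ lowers it by at most $\mathbb EJ\le0.01$. After this replacement, atoms larger than $100a$ contribute at most $0.01$. Hence the variables
$$S_s=1_{G_s}\sum_{\theta\in A_{s+1}}Y_s(\theta)\,1\{Y_s(\theta)\le100a\}$$
satisfy
$$\mathbb ES_s+\mathbb ES_{s+1}\ge0.1,\qquad t_0\le s\le T-2.\tag{9}$$

**Small atoms accumulate variance.** Let $\bar a=100La$. Define $F(y)=y^2$ on $[0,\bar a]$ and $F(y)=2\bar ay-\bar a^2$ for $y>\bar a$. This function is convex and $2\bar a$-Lipschitz, and $0\le F(y)\le2\bar ay$.

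Reweighting and resampling do not decrease $\mathbb E\sum_\theta F\{Y(\theta)\}$. The moves after $t_0$ decrease it by at most $2\bar a\,\mathbb EJ$ in total, and its final value is at most $2\bar a$. The expected increases due to reweighting after $t_0$ therefore sum to at most $3\bar a$.

Let $\mathcal I_s$ be the set of particles that contribute to $S_s$, which is empty outside $G_s$. Write $y^m=\pi_T(\theta^m)\xi^m$, so that $S_s=\sum_{m\in\mathcal I_s}y^m$. The corresponding atoms stay in $[0,\bar a]$ during the next reweighting. For them, the expected increase of $F$ equals the conditional variance. Since the filters are independent, Lemma 1(ii) gives
$$\frac{v_*}n\sum_{s=t_0}^{T-1}\mathbb E\sum_{m\in\mathcal I_s}(y^m)^2\le3\bar a.\tag{10}$$

At the end of iteration $s^-$, every weight equals $\Gamma_{s^-}(1)/N$, which is at least $1/(2N)$ on $G_s$. The $\theta$-values do not change between then and the end of iteration $s$. Proper weighting therefore gives
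$$\mathbb E|\mathcal I_s|\le2NP_s,\qquad P_s=\max_{0\le s'\le s}\pi_{s'}(B).$$
By the Cauchy–Schwarz inequality, $(\mathbb ES_s)^2\le2NP_s\,\mathbb E\sum_{m\in\mathcal I_s}(y^m)^2$. Combine this with (9), (10) and the monotonicity of $P_s$ to obtain
$$N\ge\frac{cM}n\sum_{s=t_0+1}^{T-1}\frac1{P_s}.\tag{11}$$

**Evaluating the sum.** By (H2), $P_s\le C\bar\Lambda_s(s/T)^{d/2}$, where $\bar\Lambda_s=\max_{1\le s'\le s}\Lambda_{s'}(s'/s)^{d/2}$. Splitting $1{:}s$ dyadically shows that $\mathbb E_Y\bar\Lambda_s^\alpha\le C$.

Give the index $s$ the weight $(T/s)^{d/2}$. For any $K'$, the expected fraction of the total weight carried by indices with $\bar\Lambda_s>K'$ is at most $CK'^{-\alpha}$. For a large constant $K'$, this fraction is at most $1/2$ with $\mathbb P_Y$-probability at least $1-\varepsilon/2$. On that event, (11) yields
$$N\ge\frac{cM}n\sum_{s=t_0+1}^{T-1}\Big(\frac Ts\Big)^{d/2}\ge cM\int_{2j_0}^r\Big(\frac rx\Big)^{d/2}dx\ge cM\Phi_d(r).$$
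Neither this event nor (3) depends on the variant or on $M$. ∎

## Appendix D: Proof of Proposition 3

Assume (3). Fix a horizon $H\in n{:}T$, lying in epoch $l$, and a function $\psi$ with
$$|\psi|\le Cw_l^\gamma H^{d/2}e^{-2Hk/3}.\tag{12}$$
For an atomic measure, let $\|\cdot\|$ denote the Euclidean norm of its vector of atoms. We claim that
$$\mathbb P\Big[\max_{t\in n:H}\Big\{\Big|\nu_t(\psi)-\int\psi\Big|+\|\psi\nu_t\|\Big\}>u\Big]\le C\eta/u.\tag{13}$$
There are no moves, so $(\nu_t)$ is a measure-valued martingale whose mean is Lebesgue measure.

**Control of the total weight.** Let $\Pi_i$ be the pointwise maximum of $\pi_t$ over epoch $i$. Then $\int\Pi_i\le Cw_i^\gamma$, and $\Gamma_t(1)\le\beta\nu_t(\Pi_i)$ in that epoch. Let $\lambda\ge1$, and apply the maximal inequality to each non-negative martingale $\nu_t(\Pi_i)$. With probability at least $1-C/\lambda$,
$$\Gamma_t(1)\le\lambda w_i^{\gamma+2}\qquad\text{for all }i\text{ and all }t\le H\text{ in epoch }i.\tag{14}$$
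Let $\tau$ be the minimum of $H$ and the first resampling time at which (14) fails.

**Variance of a block.** Let $s<H$ be a resampling time in epoch $i$. Given the system just before resampling, the offspring are independent and identically distributed until time $\min(s+n,H)$. At that time, the contribution of each one to $\nu(\psi)$ has second moment at most
$$\beta^2e^{L^2}N^{-2}\,\Gamma_s(1)\,\Gamma_s(\psi^2/\pi_s^2).$$
The conditional mean square increments of $\nu(\psi)$ and of the vector $\psi\nu$ over the block are thus at most $N$ times this quantity.

On $\{s<\tau\}$ we may bound $\Gamma_s(1)$ by (14), and then use $\mathbb E\Gamma_s=\pi_s$. Since $4/3>5/4$, (H2), (3) and (12) give
$$\int\psi^2/\pi_s\le Cw_l^{2\gamma}w_i^\gamma(H/s)^{d/2}\le Cw_i^\gamma\,2^{(I-i)d/2}.$$
The last step uses $w_l^{2\gamma}\le C2^{(I-l)d/2}$.

**Summing the blocks.** At time $n$, the particles of positive weight have distinct parameters almost surely. By (2), both $\operatorname{Var}\nu_n(\psi)$ and $\mathbb E\|\psi\nu_n\|^2$ are at most $\beta^2\kappa N^{-1}\int\psi^2/\pi_n$. Note also that (2) forces $\kappa\ge1$. Epoch $i$ contains at most $2^i$ resampling times, so
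$$\mathbb E\Big|\nu_\tau(\psi)-\int\psi\Big|^2+\mathbb E\|\psi\nu_\tau\|^2\le\frac{C\lambda\kappa}N\sum_{i=0}^I2^i\,2^{(I-i)d/2}\,w_i^{2\gamma+2}\le C\lambda\eta^2 .$$
To bound the sum, use $w_i\le1+I-i$ if $d=1$, $w_i\le1+I$ if $d=2$, and $w_i\le1+i$ if $d\ge3$.

By Doob's inequality, the probability in (13) is at most $C/\lambda+C\lambda\eta^2/u^2$. Take $\lambda=u/\eta$ if $u\ge\eta$; otherwise (13) is trivial.

**Part (a).** Take $H=t$ and $\psi=\pi_t\varphi$. Since $h_H=1$, we have $\nu_t(\psi)=\Gamma_t(\varphi)$, and (13) gives the result.

**Part (b).** Take $H=T$. Let $\psi_-$ and $\psi_+$ be the pointwise minimum and maximum of $\pi_t$ over $T_0{:}T$. Both satisfy (12), because $\frac34\cdot\frac9{10}>\frac23$. For $t\in T_0{:}T$,
$$\beta^{-1}\psi_-\nu_t\le\Gamma_t\le\beta\psi_+\nu_t .$$
By (H2) and (3), $z=\int\psi_-$ is at least a positive constant, and we may fix $\rho$ so that $\int_{B_\rho^c}\psi_+\le\varepsilon z/(4\beta^2)$.

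Apply (13) to $\psi_-$ and $\psi_+$, and the maximal inequality to $\nu_t(\psi_+1_{B_\rho^c})$. Outside an event of probability at most $\varepsilon+C\eta\sqrt M$, all $t\in T_0{:}T$ satisfy
$$\Gamma_t(1)\ge\frac z{2\beta},\qquad\|\Gamma_t\|\le\frac z{2\beta\sqrt M},\qquad\Gamma_t(B_\rho^c)\le\frac z{4\beta}.$$
These inequalities imply $\mathcal G_M(B_\rho)$. ∎

## Appendix E: Proof of Proposition 4 and discussion of assumptions

By Lemma 1(iii), each run has $W_T>1$ with conditional probability at most $\mathbb EW_T^{1/2}\le Ce^{-cT/n}$. So all runs have $W_T\le1$, except with probability $CN_fe^{-cT/n}$.

By proper weighting, the expected total weight of the particles with $W_T\le1$ is
$$\int\pi_T(\theta)\,\mathbb E\big[W_T1\{W_T\le1\}\big]\,d\theta\le\sup_\theta\mathbb EW_T^{1/2}\le Ce^{-cT/n}.$$
Markov's inequality completes the proof. ∎

We close with a sufficient condition for (H2). Let the prior, $\theta_0$ and $k$ be as in (H2), and write $l_t(\theta)=\log p(y_{1:t}|\theta)$. Suppose that
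$$|l_t(\theta)-l_t(\theta_0)+tk(\theta)|\le\Xi_t\sqrt t\,|\theta-\theta_0|,\qquad\sup_j\mathbb E_Y\exp\Big(c\max_{j\le t\le2j}\Xi_t^2\Big)<\infty.\tag{15}$$
We have $\Xi_t\sqrt t\,|\theta-\theta_0|\le tk(\theta)/4+\Xi_t^2/k_-$. Inserting this in the numerator and the denominator of Bayes' formula gives (H2), with $\Lambda_t=C\exp(2\Xi_t^2/k_-)$.

We expect (15) to hold for smooth identifiable models satisfying (H1), but do not prove it at that level of generality. Like CJP, we take posterior concentration as an assumption. Propositions 1 and 4 do not use it.

The three assumptions can be met together in every dimension. Take the uniform prior on $\Theta=[1/4,3/4]^d$. Let the states $x_t\in\{0,1\}^d$ be independent, with independent Bernoulli$(\theta_i)$ coordinates. Obtain $y_t$ by flipping each coordinate independently with probability $1/4$, and generate the data at an interior point $\theta_0$.

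Then (H1) and (H3) hold with $\beta=1$, $\delta=3^d$ and $v=1/12$. Let $k$ be the Kullback–Leibler divergence for one observation, which is comparable to $|\theta-\theta_0|^2$. The quantity $l_t(\theta)-l_t(\theta_0)+tk(\theta)$ is linear in the centred counts $\sum_{s\le t}(y_s-\mathbb E_Yy_s)$, with coefficients $O(|\theta-\theta_0|)$. Hoeffding's maximal inequality then gives (15).
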